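\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Binary Rate Distortion With Side Information:\\ The Exact Worst-Case Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine the largest rate loss of Wyner-Ziv coding relative to predictive coding for memoryless binary sources under Hamming distortion, over all source biases and all correlation channels. The loss is the maximum, over one slope parameter, of the value of a game whose unique saddle point we characterize. We prove that it lies between $0.111$ and $0.112$ bit per sample, about half of Zamir's bound of $0.22$ bit. It is attained by a uniform source, but never with discrete side information, and side information with $n$ symbols falls short of it by $\Theta(n^{-2})$. We also prove the conjecture of Sechelea, Cheng, Munteanu and Deligiannis that their Wyner-Ziv bound, built from binary auxiliary variables and time sharing, is tight.
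\end{abstract}

\section{Introduction}
A decoder often holds a signal that is correlated with the one it has to reconstruct. A predictive coder uses this side information at both ends, whereas a Wyner-Ziv (WZ) coder uses it at the decoder alone and in general needs a higher rate. In applications such as distributed video coding the correlation is seldom symmetric, and its strength varies from sample to sample. It is therefore useful to know the largest rate penalty that any correlation can cause.

The setup is as follows. The pair $(X,Y)$ is memoryless, with $X\sim\textit{Bernoulli}(\pi)$ and $0<\pi<1$. The side information $Y$ takes values in any standard Borel space, the correlation channel $p(Y|X)$ is arbitrary, and the distortion is the Hamming distance. Let $R_{X|Y}(d)$ and $R_{WZ}(d)$ be the predictive and the WZ rate distortion functions. We study
\begin{align}
\Delta(X,Y)&=\max_{d}\big[R_{WZ}(d)-R_{X|Y}(d)\big],\\
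\Delta^*&=\sup_{\pi,\,p(Y|X)}\Delta(X,Y).
\end{align}
A special case is the binary asymmetric correlation channel
\begin{equation}
p(Y|X)=\begin{bmatrix}1-a&a\\ b&1-b\end{bmatrix}.
\label{eq:bac}
\end{equation}

For a uniform source and $a=b$, the predictive function is classical \cite{berger}, and Wyner and Ziv \cite{wz} computed $R_{WZ}$ and found a positive loss. The loss vanishes for the Z-channel \cite{zchannel}. Zamir \cite{zamir} bounded the loss by a minimax capacity, which gives $\Delta^*\le0.22$ bit. For a uniform source and the channel (\ref{eq:bac}), Sechelea, Cheng, Munteanu and Deligiannis \cite{source} derived $R_{X|Y}$ and an upper bound $R_{bound}$ on $R_{WZ}$, which they conjectured to be tight. Their numerical evaluation gave a largest loss of $0.0765$ bit, at $a=b=0.227$. The journal version \cite{journal} admits biased sources, still with binary $Y$, and reports that the loss is largest for a uniform source with symmetric correlation.

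As far as we know, Zamir's bound has remained the best one proved for general side information, and the value of $\Delta^*$ has been open. A numerical search over (\ref{eq:bac}) cannot settle it, because the alphabet of $Y$ is unrestricted.

This paper characterizes $\Delta^*$ exactly, together with a correlation channel that attains it (Theorems~\ref{th:saddle} and~\ref{th:main}), and proves in Theorem~\ref{th:num} that
\begin{equation*}
0.111\text{ bit}<\Delta^*<0.112\text{ bit}.
\end{equation*}
On the way we show that $R_{bound}=R_{WZ}$ for every bias and every correlation channel (Theorem~\ref{th:tight}). We then find how fast finite alphabets approach $\Delta^*$, and show that the uniform symmetric pair is not the worst one even for binary $Y$, once the source may be biased. The idea of bounding the loss with a test channel that does not depend on the source is Zamir's. What is new is a game between the test channel and the correlation channel whose value gives the loss exactly, and the solution of that game. Rates are in nats unless bits are specified.

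\section{Predictive Coding with Arbitrary Side Information}
With $Y$ known at both ends, the rate distortion function is
\begin{equation}
R_{X|Y}(d)=\inf_{p(\hat x|x,y):\ \Pr(X\ne\hat X)\le d}I(X;\hat X|Y).
\end{equation}
We describe such functions through their supporting lines. A bounded, continuous, convex function $R$ on $[0,\infty)$ and its Lagrangian $\mathcal J$ determine each other by
\begin{equation}
\begin{split}
\mathcal J(\kappa)&=\inf_{d\ge0}\,[R(d)+2\kappa d],\\
R(d)&=\sup_{\kappa\ge0}\,[\mathcal J(\kappa)-2\kappa d].
\end{split}
\label{eq:dual}
\end{equation}
Let $H(\cdot)$ be the binary entropy function. Both $R_{X|Y}$ and $R_{WZ}$ are convex by time sharing and vanish for $d\ge1/2$. For $d\le1/2$ they lie between $H(X|Y)-H(d)$ and $H(X|Y)$ by Fano's inequality, so they are continuous at $0$. Hence (\ref{eq:dual}) applies to both, with $\mathcal J(0)=0$.

From now on $\kappa>0$ and $\tau=\tanh\kappa$. We write $\mathrm{BSC}_z$ for the binary symmetric channel with crossover probability $(1-z)/2$. Its capacity is
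\begin{equation}
C(z)=\ln2-H\Big(\frac{1-z}{2}\Big)=\sum_{n\ge1}\frac{z^{2n}}{2n(2n-1)},
\label{eq:C}
\end{equation}
and $C'(z)=\artanh z$. The \emph{reliability} of the side information is the random variable
\begin{equation}
S=\big|1-2\Pr(X=1|Y)\big|\in[0,1].
\end{equation}

The minimization of $I(X;\hat X|Y)+2\kappa\Pr(X\neq\hat X)$ separates over the values of $Y$. For a value of reliability $s$, the source is Bernoulli, and distortion $(1-z)/2$ costs the rate $C(z)-C(s)$ for $s\le z\le1$ \cite{berger}. Therefore
\begin{equation}
\mathcal J_{X|Y}(\kappa)=\kappa-E\big[g_\kappa(S)\big],
\label{eq:Jpred}
\end{equation}
where
\begin{align}
g_\kappa(s)&=\max_{s\le z\le1}\big[\kappa z-C(z)+C(s)\big]\label{eq:gmax}\\
&=\begin{cases}C(s)+\ln\cosh\kappa,&s\le\tau,\\ \kappa s,&s\ge\tau.\end{cases}
\nonumber
\end{align}
Note that $g_\kappa(s)$ is convex in $\kappa$, that $g_\kappa\le\kappa$, and that $g_\kappa'(s)=\min(\artanh s,\kappa)$.

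\section{Wyner-Ziv Coding with Arbitrary Side Information}
With $Y$ known at the decoder only, the rate distortion function is \cite{wz,wyner}
\begin{equation}
R_{WZ}(d)=\inf I(X;U|Y).
\label{eq:wz}
\end{equation}
The infimum is over auxiliary variables with $U\leftrightarrow X\leftrightarrow Y$ and reconstructions $\hat X=f(U,Y)$ with $\Pr(X\ne\hat X)\le d$. Let $R^*_{WZ}(d)$ be the same infimum restricted to binary $U$, and let $R_{bound}$ be its lower convex envelope. For a uniform source and the channel (\ref{eq:bac}), this is the bound of \cite{source}.

\subsection{Tightness of the Binary Bound}
We use the convex envelope method of Witsenhausen and Wyner \cite{ww}; a related alphabet reduction for coded side information appears in \cite{gu}. Keep the correlation channel fixed and give $X$ the prior $\textit{Bernoulli}(t)$. Let $h(t)$ be the resulting value of $H(X|Y)$, and let $e(t)$ be the least probability of error in guessing $X$ from $Y$. Both are continuous on $[0,1]$ by dominated convergence. Put
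\begin{equation}
\psi(t)=2\kappa e(t)-h(t),
\end{equation}
and let $\breve\psi$ be the lower convex envelope of $\psi$.

For any auxiliary variable, let $T=\Pr(X=1|U)$, so that $E[T]=\pi$. By the Markov chain, conditioning on $U$ changes the prior to $T$ and leaves the channel as it is. Thus the rate is $h(\pi)-E[h(T)]$ and the least distortion is $E[e(T)]$. By Jensen's inequality, $E[\psi(T)]\ge\breve\psi(\pi)$.

Since $\psi$ is a continuous function of one variable, $\breve\psi(\pi)$ is attained by a law of mean $\pi$ with weights $\omega_0,\omega_1$ on two points $t_0,t_1$. This is the law of $T$ for the binary test channel
\begin{equation*}
p(u|1)=\frac{\omega_ut_u}{\pi},\qquad p(u|0)=\frac{\omega_u(1-t_u)}{1-\pi}.
\end{equation*}
It follows that
\begin{equation}
\mathcal J_{WZ}(\kappa)=h(\pi)+\breve\psi(\pi),
\label{eq:Jwz}
\end{equation}
and that $R^*_{WZ}$ has this same Lagrangian. Now $R_{WZ}\le R_{bound}\le R^*_{WZ}\le H(X|Y)$. So $R_{bound}$ also has the Lagrangian (\ref{eq:Jwz}), and it is bounded, convex and continuous. By (\ref{eq:dual}) we obtain the tightness conjectured in \cite{source}, in a more general form.

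\begin{theorem}\label{th:tight}
For every binary source and every correlation channel, $R_{WZ}(d)=R_{bound}(d)$ for all $d\ge0$. That is, time sharing between binary auxiliary variables is optimal.
\end{theorem}

\subsection{Expression of the Rate Loss}
By (\ref{eq:dual}), a constant bounds $R_{WZ}-R_{X|Y}$ from above if and only if it bounds $\Gamma=\mathcal J_{WZ}-\mathcal J_{X|Y}$ from above. Hence
\begin{equation}
\Delta(X,Y)=\sup_{\kappa>0}\Gamma(\kappa).
\label{eq:gap}
\end{equation}
Take the test channel $\mathrm{BSC}_r$. Given a value of $Y$ with reliability $s$, the rate is $C(r)-C(rs)$ and the least distortion is $(1-\max(r,s))/2$. In view of (\ref{eq:Jpred}), define
\begin{equation}
K_\kappa(s,r)=C(r)-C(rs)-\kappa\max(r,s)+g_\kappa(s).
\label{eq:K}
\end{equation}
For probability laws $\mu,\nu$ on $[0,1]$, put
\begin{align*}
\Phi_\mu(r)&=\int K_\kappa(s,r)\,\mu(ds),\\
\Psi_\nu(s)&=\int K_\kappa(s,r)\,\nu(dr).
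\end{align*}
Every pair $(X,Y)$ whose reliability has law $\mu$ then satisfies
\begin{equation}
\Gamma(\kappa)\le\min_{0\le r\le1}\Phi_\mu(r).
\label{eq:upper}
\end{equation}

For each $\mu$, some pair attains equality in (\ref{eq:upper}). Let $X$ be uniform, draw $S\sim\mu$ independently of $X$, and set
\begin{equation}
Y=(S,Y'),\quad Y'=\text{output of }\mathrm{BSC}_S\text{ with input }X.
\label{eq:mix}
\end{equation}
The reliability of this $Y$ is $S$, and $\psi(t)=\psi(1-t)$. So $\breve\psi(1/2)=\min\psi$, and it is attained by equal weights on a minimizer $t$ and on $1-t$. This is the test channel $\mathrm{BSC}_{|1-2t|}$, which proves equality.

The kernel $K_\kappa$ is continuous on $[0,1]^2$. A zero-sum game with a continuous payoff on the unit square has a saddle point in mixed strategies \cite{glicksberg}, so we may define
\begin{equation}
v(\kappa)=\max_\mu\min_r\Phi_\mu(r)=\min_\nu\max_s\Psi_\nu(s).
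\label{eq:game}
\end{equation}
From (\ref{eq:gap}), (\ref{eq:upper}) and the case of equality,
\begin{equation}
\Delta^*=\sup_{\kappa>0}v(\kappa).
\label{eq:supv}
\end{equation}
A law $\nu$ describes time sharing between binary symmetric test channels. The point mass $\nu=\delta_\tau$ gives $v(\kappa)\le C(\tau)-C(\tau^2)$, which recovers Zamir's constant.

\subsection{Small and Large Slopes}
For a law $\rho$ on $[0,1]$, let $F_\rho$ be its distribution function and $m_k(\rho)$ its $k$th moment. For $0\le x<1$ put
\begin{align}
G_\rho(x)&=\int\big[\artanh x-y\artanh(xy)\big]\rho(dy)\nonumber\\
&=\sum_{n\ge1}\big(1-m_{2n}(\rho)\big)\frac{x^{2n-1}}{2n-1}.
\label{eq:G}
\end{align}
The function $G_\rho$ is strictly increasing unless $\rho=\delta_1$, and
\begin{equation}
(1-m_2(\rho))\artanh x\le G_\rho(x)\le\artanh x.
\label{eq:Gbounds}
\end{equation}
The last inequality is strict if $x>0$ and $\rho\ne\delta_0$. Differentiating (\ref{eq:K}) gives the right derivatives
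\begin{align}
\Phi_\mu'(r)&=G_\mu(r)-\kappa F_\mu(r),\label{eq:dPhi}\\
\Psi_\nu'(s)&=G_\nu(s)-\kappa F_\nu(s)-(\artanh s-\kappa)^+.\label{eq:dPsi}
\end{align}
The left derivatives are the same with the left limits of $F_\mu,F_\nu$.

Let $\nu$ be the law of $\tanh V$, with $V$ uniform on $[0,\kappa]$. Then $\Psi_\nu'(s)=G_\nu(s)-\artanh s\le0$. Also $\kappa m_1(\nu)=\ln\cosh\kappa$, so $\Psi_\nu(0)=E[C(\tanh V)]\le E[V^2/2]=\kappa^2/6$. For $\nu=\delta_1$ we have instead $\Psi_\nu\le\ln2-\kappa+\ln\cosh\kappa$. Hence
\begin{equation}
v(\kappa)\le\min\big\{\kappa^2/6,\ \ln(1+e^{-2\kappa})\big\}.
\label{eq:tails}
\end{equation}

\section{Optimal $p(U|X)$ and the Worst Correlation Channel}
We now solve the game (\ref{eq:game}) for a fixed $\kappa$. Its kernel has a kink on the diagonal. As in classical games of timing \cite{karlin}, this leads to optimal strategies whose densities solve an integral equation.

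\subsection{Supports of the Optimal Strategies}
Taking $z=\max(r,s)$ in (\ref{eq:gmax}) gives
\begin{equation}
K_\kappa(s,r)\ge C(\min(r,s))-C(rs)\ge0.
\label{eq:Kpos}
\end{equation}
The function $K_\kappa(0,\cdot)$ vanishes only at $\tau$, and $K_\kappa(\tau,\tau)>0$. So the law $(\delta_0+\delta_\tau)/2$ shows that $v=v(\kappa)>0$.

Let $(\mu,\nu)$ be any saddle point, and write $\Phi=\Phi_\mu$, $\Psi=\Psi_\nu$. Then $\Phi\ge v$ with equality on $\supp\nu$, and $\Psi\le v$ with equality on $\supp\mu$.

\emph{1) The endpoints.} Since $K_\kappa(1,r)=0$, we have $1\notin\supp\mu$. By (\ref{eq:Gbounds}) and (\ref{eq:dPhi}), $\Phi$ is strictly increasing near $1$, so $1\notin\supp\nu$. Thus $G_\mu$ and $G_\nu$ are strictly increasing. Since $K_\kappa(s,0)=0$ for $s\ge\tau$ and $\Phi(0)>0$, the set $A=\supp\mu\cap[0,\tau)$ has positive $\mu$-measure.

\emph{2) The set $A$ lies in $\supp\nu$.} Let $s\in[0,\tau)$ be outside $\supp\nu$. If $s>0$, then $\Psi$ is strictly convex near $s$ by (\ref{eq:dPsi}). If $s=0$, then $\Psi'=G_\nu>0$ just to the right of $s$. In both cases $s$ does not maximize $\Psi$, so $s\notin A$.

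\emph{3) Every $r\in\supp\nu$ satisfies}
\begin{equation}
\mu(\{r\})=0,\qquad\kappa F_\mu(r)=G_\mu(r).
\label{eq:foc}
\end{equation}
Indeed, $r$ minimizes $\Phi$. If $r>0$, the left derivative is at most $0$ and the right derivative is at least $0$, while the first exceeds the second by $\kappa\mu(\{r\})$. So both vanish. If $r=0$, then $0\le\Phi'(0)=-\kappa\mu(\{0\})$.

\emph{4) The set $A$ is an interval.} Suppose that $0\le x<s$ with $s\in A$ and $x\notin A$. Let $x_2$ be the smallest point of $A$ above $x$. Let $x_1$ be the largest point of $A$ below $x$, or $x_1=0$ if there is none. Both points satisfy (\ref{eq:foc}), and $F_\mu(x_1)=F_\mu(x_2)$. This contradicts the strict monotonicity of $G_\mu$. As $A$ carries positive mass and no atom, its closure is $[0,\alpha]$ with $0<\alpha\le\tau$. By step 2, $[0,\alpha]\subset\supp\nu$.

\emph{5) The atom of $\mu$.} For $s\ge\tau$,
\begin{equation}
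\Psi(s)=\int\big[C(r)-C(rs)-\kappa(r-s)^+\big]\nu(dr).
\label{eq:concave}
\end{equation}
This is strictly concave because $\nu\ne\delta_0$. So $\supp\mu$ has at most one point in $[\tau,1]$. Since $\kappa F_\mu(\alpha)=G_\mu(\alpha)<\artanh\alpha\le\kappa$, some mass lies beyond $\alpha$. It must form a single atom $\beta\in[\tau,1)$. As $\alpha$ is another point of $\supp\mu$, we get $\alpha<\tau$.

\emph{6) The atoms of $\nu$.} By (\ref{eq:dPhi}), $\Phi$ is strictly increasing on $[\alpha,\beta]$ and strictly convex on $[\beta,1]$. Hence $\supp\nu$ has at most one point $\gamma$ beyond $\alpha$, and then $\beta<\gamma<1$. In particular $\Psi$ is differentiable at its maximizer $\beta$, and
\begin{equation}
0=\Psi'(\beta)=\kappa\,\nu\big((\beta,1]\big)-\int r\artanh(r\beta)\,\nu(dr).
\label{eq:beta}
\end{equation}
The integral is positive, so $\gamma$ exists and is an atom of $\nu$.

Finally, $\Psi$ is strictly convex on $[\alpha,\tau]$, and $\Psi(\alpha)=v\ge\Psi(\tau)$. Its right derivative at $\alpha$ is thus negative, while its left derivative is $0$. So $\alpha$ is also an atom of $\nu$. If $\beta=\tau$, then (\ref{eq:beta}) would make $\Psi$ strictly decreasing on $[\alpha,\tau]$, contrary to $\Psi(\beta)=v$. Therefore $\beta>\tau$.

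\subsection{The Saddle Point}
Both $\Phi$ and $\Psi$ are constant on $[0,\alpha]$. So $\rho=\mu$ and $\rho=\nu$ satisfy $\kappa F_\rho=G_\rho$ on $[0,\alpha)$. Here $G_\rho'(x)=\int k(x,y)\rho(dy)$, with
\begin{equation}
k(x,y)=\frac{1-y^2}{(1-x^2)(1-x^2y^2)}.
\end{equation}
For any $0<\alpha<\tau$ and $\alpha\le y<1$, consider the equation
\begin{equation}
\kappa\,\ell(x)=k(x,y)+\int_0^\alpha k(x,z)\ell(z)\,dz,\quad 0\le x\le\alpha.
\label{eq:fredholm}
\end{equation}
Since $\int_0^\alpha k(x,z)\,dx\le\artanh\alpha<\kappa$, it has exactly one solution in $L^1[0,\alpha]$. The solution is positive and is given by a geometrically convergent Neumann series. Define the probability law
\begin{equation}
\Lambda_{\alpha,y}=\frac{\delta_y+\ell(x)1_{[0,\alpha]}(x)\,dx}{1+\int_0^\alpha\ell(x)\,dx}.
\end{equation}
By linearity and the steps above, every saddle point has the form
\begin{equation}
\mu=\Lambda_{\alpha,\beta},\qquad\nu=(1-\theta)\Lambda_{\alpha,\alpha}+\theta\Lambda_{\alpha,\gamma},
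\label{eq:form}
\end{equation}
where
\begin{equation}
0<\alpha<\tau<\beta<\gamma<1,\qquad0<\theta<1,
\label{eq:range}
\end{equation}
and it satisfies the four equations
\begin{equation}
\begin{aligned}
\Phi_\mu'(\gamma)&=0,&\qquad\Phi_\mu(\gamma)&=\Phi_\mu(0),\\
\Psi_\nu'(\beta)&=0,&\Psi_\nu(\beta)&=\Psi_\nu(0).
\end{aligned}
\label{eq:four}
\end{equation}

Conversely, suppose that (\ref{eq:form})--(\ref{eq:four}) hold. Then $\Phi_\mu$ is constant on $[0,\alpha]$, increasing on $[\alpha,\beta]$, and convex on $[\beta,1]$ with its minimum there at $\gamma$. Likewise $\Psi_\nu$ is constant on $[0,\alpha]$, convex on $[\alpha,\tau]$, and concave on $[\tau,1]$ with its maximum there at $\beta$. So $\nu$ is carried by the minimizers of $\Phi_\mu$, and $\mu$ by the maximizers of $\Psi_\nu$. This makes $(\mu,\nu)$ a saddle point.

For uniqueness, recall that any optimal $\mu$ forms a saddle point with any optimal $\nu$. An optimal $\nu$ determines $\alpha$ through its support, and $\beta$ as the maximizer of (\ref{eq:concave}). Hence $\mu$ is unique. In turn $\mu$ determines $\alpha$, $\beta$ and, through $G_\mu(\gamma)=\kappa$, also $\gamma$. The right side of (\ref{eq:beta}) is affine in $\theta$ and negative at $\theta=0$, so it determines $\theta$. We have proved the following.

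\begin{theorem}\label{th:saddle}
For every $\kappa>0$, the system (\ref{eq:form})--(\ref{eq:four}) has exactly one solution $(\alpha,\beta,\gamma,\theta)$. The resulting pair $(\mu_\kappa,\nu_\kappa)$ is the only saddle point of (\ref{eq:game}), and the value $v(\kappa)=\Phi_{\mu_\kappa}(0)$ is
\begin{equation}
v(\kappa)=\int_0^\alpha\big[C(s)-\kappa s+\ln\cosh\kappa\big]\,\mu_\kappa(ds).
\label{eq:value}
\end{equation}
\end{theorem}

\subsection{The Largest Rate Loss}
The kernel is Lipschitz in $\kappa$, uniformly in $(s,r)$, so $v$ is continuous. By (\ref{eq:tails}), $v$ tends to $0$ at both ends of $(0,\infty)$, and the supremum in (\ref{eq:supv}) is attained.

For any pair $(X,Y)$, the function $\Gamma$ is a difference of finite concave functions and $\Gamma\le v$. So the supremum in (\ref{eq:gap}) is attained as well whenever it is positive. If it equals $\Delta^*$ and is attained at $\kappa$, then $v(\kappa)=\Delta^*$, and by (\ref{eq:upper}) the reliability law is optimal in (\ref{eq:game}). Together with Theorem~\ref{th:saddle}, this gives the main result.

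\begin{theorem}\label{th:main}
Under Hamming distortion, every binary source $X$, every side information $Y$ and every $d\ge0$ satisfy
\begin{equation*}
R_{WZ}(d)-R_{X|Y}(d)\le\Delta^*=\max_{\kappa>0}v(\kappa),
\end{equation*}
with $v$ given by (\ref{eq:value}). If $\kappa$ maximizes $v$, the uniform source with side information (\ref{eq:mix}) and $S\sim\mu_\kappa$ attains equality at some $d$. Every pair that attains equality has reliability law $\mu_\kappa$ for a maximizing $\kappa$. In particular, no $Y$ with a finite or countable alphabet attains it.
\end{theorem}

\section{Evaluation of the Rate Loss}
By (\ref{eq:game}), any $\mu$ gives a lower bound on $v(\kappa)$ and any $\nu$ gives an upper bound. We use explicit laws shaped like (\ref{eq:form}). For these laws the bounds reduce to finitely many evaluations of elementary functions and geometrically convergent series. Computed values are accurate to one unit in the last digit shown.

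\subsection{A Lower Bound}
Let $\kappa=1$. Let $\mu$ have the density
\begin{equation}
\ell_0(s)=0.588+0.765\,s^2+\frac{0.856\,s^4}{1-s^2}
\end{equation}
on $[0,2/3]$, and put the remaining mass $0.49881$ at $\beta_0=0.8042$. Its moments are $m_1=0.58867$ and
\begin{equation*}
m_2=0.41191,\quad m_4=0.23445,\quad m_6=0.14352.
\end{equation*}
Thus $1-m_2>0.588$, $1-m_4>0.765$, and $1-m_{2n}>0.856$ for $n\ge3$. By (\ref{eq:G}), $G_\mu'\ge\ell_0$ on all of $[0,1)$.

It follows from (\ref{eq:dPhi}) that $\Phi_\mu$ is nondecreasing on $[0,\beta_0]$, and that $\Phi_\mu''\ge\ell_0(\beta_0)>2$ on $(\beta_0,1)$. Using (\ref{eq:C}) we compute
\begin{gather*}
\Phi_\mu(0)=0.07704,\qquad\Phi_\mu(0.9)=0.07711,\\
\Phi_\mu'(0.9)=0.0170.
\end{gather*}
On $[\beta_0,1]$ we therefore have $\Phi_\mu\ge\Phi_\mu(0.9)-\Phi_\mu'(0.9)^2/4>0.0770$. Hence
\begin{equation}
\Delta^*\ge v(1)>0.0770.
\label{eq:lower}
\end{equation}

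\begin{table*}[t]
\centering
\caption{Test channel laws (\ref{eq:cert}) and the bounds $\max_s\Psi_\nu(s)\le B$. The first six columns and the last one are exact.}
\label{tab:cert}
\begin{tabular}{cccccc|cccccr|c}
\hline
$\kappa$&$f_1$&$f_3$&$w$&$c$&$s_0$&$m_1$&$m_2$&$\Psi_\nu(0)$&$\Psi_\nu(2/3)$&$\Psi_\nu(s_0)$&$\Psi_\nu'(s_0)$&$B$\\
\hline
0.68&1.210&0.500&0&0.800&0.600&0.37309&0.17909&0.05638&0.05403&0.05711&$0.001$&0.0572\\
0.88&0.727&0.379&0.340&0.825&0.750&0.54023&0.36118&0.07393&0.07392&0.07356&$-0.008$&0.0740\\
0.96&0.546&0.297&0.472&0.880&0.780&0.63136&0.47669&0.07684&0.07683&0.07674&$0.010$&0.0769\\
1.00&0.467&0.259&0.534&0.900&0.810&0.67470&0.53376&0.07724&0.07723&0.07722&$0.000$&0.0773\\
1.04&0.400&0.227&0.588&0.915&0.825&0.71259&0.58443&0.07691&0.07690&0.07683&$-0.001$&0.0770\\
1.12&0.267&0.153&0.710&0.945&0.840&0.79739&0.70214&0.07411&0.07410&0.07400&$0.007$&0.0742\\
1.26&0.113&0.065&0.870&0.975&0.870&0.90660&0.85908&0.06369&0.06367&0.06453&$0.005$&0.0646\\
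\hline
\end{tabular}
\end{table*}

\subsection{An Upper Bound for All Slopes}
For $\kappa\le0.68$ and for $\kappa\ge1.26$, (\ref{eq:tails}) gives $v(\kappa)<0.0774$. To cover the remaining range, we treat the seven slopes of Table~\ref{tab:cert} and then interpolate.

For each row, define $\nu$ by
\begin{equation}
F_\nu(r)=\begin{cases}f_1r+f_3r^3,&0\le r<2/3,\\ 1-w,&2/3\le r<c,\\ 1,&c\le r\le1.\end{cases}
\label{eq:cert}
\end{equation}
In every row this function is nondecreasing, $\tau<s_0<c$, and $\kappa f_1\ge1-m_2$, where $m_2=m_2(\nu)$. The entries are computed from
\begin{equation}
\Psi_\nu(s)=Q(1)-Q(s)-\kappa M_\nu(s)+g_\kappa(s).
\label{eq:PsiQ}
\end{equation}
Here $M_\nu(s)=\int\max(r,s)\nu(dr)=1-\int_s^1F_\nu(r)\,dr$, and $Q(s)=\int C(rs)\nu(dr)$ equals
\begin{multline*}
wC(cs)+(1-w)C(2s/3)\\
-\sum_{n\ge1}\frac{(2s/3)^{2n}}{2n-1}\Big[\frac{2f_1}{3(2n+1)}+\frac{8f_3}{27(2n+3)}\Big].
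\end{multline*}
Put $\sigma=\min(2/3,\tau)$. There are three regions.
\begin{itemize}
\item On $(0,\sigma)$, (\ref{eq:G}) and (\ref{eq:dPsi}) express $\Psi_\nu'$ as an odd power series. The coefficient of $s$ is $1-m_2-\kappa f_1\le0$, and those of $s^5,s^7,\dots$ are positive. So $\Psi_\nu'(s)/s^3$ is increasing, and the maximum of $\Psi_\nu$ on $[0,\sigma]$ is at an endpoint.
\item On $[\sigma,\tau]$, $F_\nu$ is constant and $\Psi_\nu$ is convex. The maximum is again at an endpoint.
\item On $[\tau,1]$, (\ref{eq:concave}) and $C''\ge1$ show that $\Psi_\nu(s)+m_2s^2/2$ is concave, so it lies below its tangent at $s_0$.
\end{itemize}
Consequently, for all $s$,
\begin{equation*}
\Psi_\nu(s)\le\max\Big\{\Psi_\nu(0),\,\Psi_\nu(\tfrac23),\,\Psi_\nu(s_0)+\frac{\Psi_\nu'(s_0)^2}{2m_2}\Big\}\le B.
\end{equation*}

Now take consecutive rows $(\kappa_0,\nu_0,B_0)$ and $(\kappa_1,\nu_1,B_1)$. Down the table, $f_1$ and $f_3$ decrease while $w$ and $c$ increase. So $F_{\nu_1}\le F_{\nu_0}$, which gives
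\begin{equation*}
M_{\nu_1}(s)-M_{\nu_0}(s)\le m_1(\nu_1)-m_1(\nu_0)\quad\text{for all }s.
\end{equation*}
For $\kappa=(1-t)\kappa_0+t\kappa_1$ with $0\le t\le1$, use the law $\nu=(1-t)\nu_0+t\nu_1$. In (\ref{eq:PsiQ}), $Q$ is linear in $\nu$, $g_\kappa$ is convex in $\kappa$, and
\begin{multline*}
\kappa M_\nu=(1-t)\kappa_0M_{\nu_0}+t\kappa_1M_{\nu_1}\\
-t(1-t)(\kappa_1-\kappa_0)(M_{\nu_1}-M_{\nu_0}).
\end{multline*}
With $L=(\kappa_1-\kappa_0)(m_1(\nu_1)-m_1(\nu_0))$ we obtain
\begin{align*}
v(\kappa)&\le(1-t)B_0+tB_1+t(1-t)L\\
&\le\frac{B_0+B_1}{2}+\frac L4+\frac{(B_1-B_0)^2}{4L}.
\end{align*}
On the six intervals, the last expression is at most $0.0761$, $0.07757$, $0.07756$, $0.07755$, $0.07759$ and $0.0748$. So $v(\kappa)<0.0776$ for all $\kappa$. Since $0.111\ln2<0.0770$ and $0.0776<0.112\ln2$, this and (\ref{eq:lower}) prove the following.

\begin{theorem}\label{th:num}
The constant of Theorem~\ref{th:main} satisfies $0.111\text{ bit}<\Delta^*<0.112\text{ bit}$.
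\end{theorem}

\subsection{Finite Side Information Alphabets}
Let $\Delta^*_n$ be the supremum of $\Delta(X,Y)$ over binary $X$ and over $Y$ with at most $n$ values.

To bound $\Delta_n^*$ from below, take a maximizing $\kappa$ and split $[0,\alpha]$ into $N$ equal intervals. Move the $\mu_\kappa$-mass of each interval to its conditional mean. The function $K_\kappa(s,r)-g_\kappa(s)$ is concave in $s$, so its integral does not decrease. Since $g_\kappa''\le\cosh^2\kappa$ on $[0,\alpha]$, the integral of $g_\kappa$ decreases by at most $\cosh^2\kappa/(8N^2)$. The corresponding side information (\ref{eq:mix}) has $2N+2$ values. Hence $\Delta^*-\Delta_n^*=O(n^{-2})$.

For the converse, put $\epsilon=\Delta^*/2$. It suffices to consider pairs with at most $n$ values of $Y$ and $\Delta(X,Y)\ge\epsilon$. Let $\rho$ be the reliability law, let $\kappa$ attain (\ref{eq:gap}), and let $(\mu,\nu)$ be the saddle point at $\kappa$. As $\int\Phi_\rho\,d\nu\le v(\kappa)\le\Delta^*$, (\ref{eq:upper}) gives
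\begin{equation}
\Delta^*-\Delta(X,Y)\ge\int\big(\Phi_\rho-\min\Phi_\rho\big)\,d\nu.
\label{eq:stab}
\end{equation}
The following estimates do not depend on the pair.
\begin{itemize}
\item Since $v(\kappa)\ge\epsilon$, (\ref{eq:tails}) and (\ref{eq:lower}) give $\kappa\le2$. Hence $K_\kappa(s,0)\le\kappa(1-s)\le2(1-s^2)$.
\item Both $\Phi_\rho(0)$ and $\Phi_\mu(0)$ are at least $\epsilon$. So $1-m_2(\rho)$ and $1-m_2(\mu)$ are at least $\epsilon/2$.
\item By (\ref{eq:value}), $\epsilon\le\kappa F_\mu(\alpha)\le\artanh\alpha$.
\item By $G_\mu(\gamma)=\kappa$ and (\ref{eq:Gbounds}), $\artanh\gamma\le4/\epsilon$. The density $G_\nu'/\kappa\ge(1-\gamma^2)/2$ of $\nu$ on $[0,\alpha)$ is therefore bounded below by a positive constant.
\end{itemize}
The atoms of $\rho$ cut $[0,\alpha]$ into at most $n+1$ intervals, of lengths $l_i$. Inside each of them $\Phi_\rho''=G_\rho'\ge\epsilon/2$. Taylor's formula at the midpoint shows that the nonnegative function $\Phi_\rho-\min\Phi_\rho$ has Lebesgue integral at least $\epsilon l_i^3/48$ there. Since $\sum_il_i^3\ge\alpha^3/(n+1)^2$, (\ref{eq:stab}) gives the matching bound.

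\begin{proposition}
$\Delta^*-\Delta^*_n=\Theta(n^{-2})$ as $n\to\infty$.
\end{proposition}

\subsection{Binary Side Information}
We return to the channel (\ref{eq:bac}). Let $\Delta_{sym}$ be the largest loss for a uniform source with $a=b$, which \cite{source} evaluates as $0.0765$ bit. By the case of equality in (\ref{eq:upper}),
\begin{equation*}
\Delta_{sym}=\sup_{\kappa,s}\min_rK_\kappa(s,r).
\end{equation*}
The inner minimum vanishes for $s=0$ and for $s\ge\tau$. For $0<s<\tau$ it is positive, by (\ref{eq:Kpos}) and direct evaluation at $r=0,1$. By (\ref{eq:tails}) and continuity, the supremum is attained at some $(\kappa,s)$ with $0<s<\tau$, which we fix.

Let $p=(1-s)/2$, $a=p+\varepsilon$ and $b=p-\varepsilon$, with $\varepsilon\ge0$ small. For this channel, $\psi$ becomes
\begin{multline*}
\psi_\varepsilon(t)=2\kappa\min\{t,\,1-t,\,p+\varepsilon(1-2t)\}-H(t)\\
-(1-t)H(p+\varepsilon)-tH(p-\varepsilon)+H(p+st+\varepsilon).
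\end{multline*}
Fix $\pi>1/2$ so close to $1/2$ that both reliabilities stay below $\tau$ for all small $\varepsilon$. Then (\ref{eq:Jpred}) and (\ref{eq:Jwz}) give
\begin{equation*}
\Gamma(\kappa)=\breve\psi_\varepsilon(\pi)+\ln(1+e^{-2\kappa}).
\end{equation*}
In the same way, $\Delta_{sym}=\min\psi_0+\ln(1+e^{-2\kappa})$. We show that $\breve\psi_\varepsilon(\pi)>\min\psi_0$ for some small $\varepsilon\ge0$.

Up to a constant, $\psi_0(t)$ equals $K_\kappa(s,r)$ with $r=|1-2t|$. By (\ref{eq:dPhi}), this is strictly increasing in $r$ on $[0,s]$ and near $1$, and strictly convex on $[s,1]$. If $t=1/2$ is the only minimizer of $\psi_0$, then already $\breve\psi_0(\pi)>\min\psi_0$.

Otherwise the minimizers are among $1/2$ and $(1\pm r_0)/2$, for one $r_0\in(s,1)$. Near these three points $\psi_\varepsilon(t)$ is smooth in $(\varepsilon,t)$. At each of them, differentiation gives
\begin{equation*}
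\frac{\partial\psi_\varepsilon(t)}{\partial\varepsilon}\Big|_{\varepsilon=0}=\eta\,(2t-1),
\end{equation*}
where $\eta=2[\artanh s-r_0^{-1}\artanh(r_0s)]$. Strict convexity of $\artanh$ on $[0,1)$ gives $\eta>0$. As $\varepsilon\downarrow0$, the minimizers of $\psi_\varepsilon(t)-\varepsilon\eta(2t-1)$ approach those of $\psi_0$, by uniform convergence. Its minimum is therefore at least $\min\psi_0-o(\varepsilon)$. This is an affine lower bound on $\psi_\varepsilon$, so
\begin{equation*}
\breve\psi_\varepsilon(\pi)\ge\min\psi_0+\varepsilon\eta(2\pi-1)-o(\varepsilon)>\min\psi_0
\end{equation*}
for small $\varepsilon>0$.

\begin{proposition}
Some biased binary source, with a correlation channel of the form (\ref{eq:bac}), has $\Delta(X,Y)>\Delta_{sym}$.
\end{proposition}

The uniform symmetric pair singled out in \cite{journal} is thus not an exact maximizer over all binary pairs. This does not contradict the numerical finding of \cite{source}, which concerns uniform sources only.

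\section{Conclusion}
For binary sources under Hamming distortion, we have characterized the largest WZ rate loss over all side information and shown that it lies between $0.111$ and $0.112$ bit per sample. It is attained by a mixture of binary symmetric correlation channels whose reliability has a density on an interval and one further atom. We have also shown that the bound $R_{bound}(d)$ of \cite{source} is the WZ rate distortion function. We have not found a closed form for $\Delta^*$ or shown that the maximizing slope is unique, and the exact value of $\Delta_2^*$ remains open.

\end{document}
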